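\documentclass{article}
\usepackage{amsmath,amsthm,amssymb,algorithm}
\usepackage[authoryear]{natbib}

\let\epsilon\varepsilon
\let\phi\varphi
\def\X{\mathcal X}
\def\T{\mathcal T}
\def\N{\mathbb N}
\def\Z{\mathbb Z}
\def\I{\mathbb I}
\def\x{{\boldsymbol{x}}}
\def\err{\operatorname{err}}
\newcommand{\mingap}{\lambda_{\min}}

\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\newtheorem{prop}{Proposition}
\newtheorem{defn}{Definition}

\title{Clustering as a black box for counting change-points in highly dependent time-series: an equivalence and its limits}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The reduction of change-point estimation to time-series clustering is examined for data generated by unknown stationary ergodic distributions. Khaleghi and Ryabko proved such a reduction consistent for one clustering method and one distance, and asked whether others can be used. It is shown that direct substitution fails: for every consistent list-estimator there is a strongly consistent clustering algorithm with which their method miscounts the changes. A different reduction is given, which works with every clustering algorithm that reads its input to finite precision and is consistent under arbitrary dependence between the samples. It makes the two problems equivalent, for every class of distributions and every notion of cluster. Two lower bounds, valid against all estimators, show that neither condition can be dropped. In particular, there is a binary problem in which all jointly stationary samples can be clustered consistently, but one change cannot be told from none.
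\end{abstract}

\section{Introduction}
Suppose that a sequence $\x=X_1,\dots,X_n$ is made of consecutive segments, each drawn from an unknown stationary ergodic distribution. One wishes to count and locate the points at which the distribution changes. Without side information they cannot be counted \citep{R10discr}. \citet{KR13} showed that they can, given the number $r$ of distinct distributions and a lower bound $\lambda n$ on the segment lengths. Their algorithm, CluBChaPo, first runs a \emph{list-estimator}, which cuts $\x$ near every change-point and possibly elsewhere. It then clusters the pieces, and keeps the cuts that separate different clusters.

Their proof concerns farthest-point clustering with the empirical distributional distance. They ask whether any list-estimator can be combined with any clustering algorithm that has suitable consistency guarantees, and which other distances can be used. The difficulty is that a clustering guarantee concerns growing prefixes of fixed processes. The pieces of $\x$ are not of this kind. Their end-points depend on the data, and the dependence between two pieces of one segment changes with $n$.

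\textbf{Main Results.}
We determine how far the reduction extends.
\begin{enumerate}
\item \emph{Direct substitution fails, whatever the list-estimator} (Theorem~\ref{thm:plug}). It fails for binary data with one change-point, even if farthest-point clustering is kept and only the estimate of the distributional distance is replaced by another strongly consistent one.
\item \emph{A universal reduction exists} (Theorem~\ref{thm:red}). It calls the clustering algorithm on short subwords and takes a majority vote under the least favourable coupling. It turns almost sure consistency into almost sure consistency, and likewise for consistency in probability. The class of distributions and the meaning of a cluster are arbitrary, and the number of clusters may be known or unknown. The clustering algorithm must have finite precision, which is automatic for finite alphabets, and must be consistent under every coupling of the samples.
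\item \emph{Both conditions are needed} (Theorem~\ref{thm:lower}). If consistency is required only for jointly stationary samples, or if infinite precision is allowed, then clustering may be possible while no change-point estimator of any kind is consistent. This is so even when the segments are independent.
\end{enumerate}

\textbf{Related Work.}
List-estimators are due to \citet{KR12}. The closest work is \citep{KR13}, published as \citep{KR14}. Its later treatments and applications \citep{R19,KR19} also rest on the distributional distance, and we know of no earlier reduction that treats the clustering algorithm as a black box. \citet{R10clust} formulated consistent clustering for jointly stationary ergodic samples, while \citet{RM12} and \citet{KRMP16} allow any joint distribution. Our results show that this apparently technical difference decides whether a general reduction exists. Finite-sample confidence bounds on the number of changes, a different problem, are studied for independent exchangeable segments by \citet{HR26}.

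Several of our tools are borrowed. The reduction is analysed with the duality theorem of \citet{K84} and with a category argument similar to the locking sequences of \citet{BB75}. The lower bounds mislead an estimator at an increasing sequence of time scales, as in \citep{BR88,R10discr}. Restricting the joinings of a process by building it from poorly correlated words is a technique from ergodic theory \citep{Ru79}; \citet{FRW11} apply it to words and their reversals.

\textbf{Organization.}
Section~\ref{sec:pre} fixes notation and Section~\ref{sec:form} defines the two problems. Section~\ref{sec:main} gives the algorithm and states the results, which are proved in Sections~\ref{sec:proof1} and~\ref{sec:proof2}. Section~\ref{sec:disc} discusses what remains open.

\section{Preliminaries}\label{sec:pre}
The alphabet $\X$ is a Borel subset of $\{0,1\}^\N$, and the coordinates of a symbol are its \emph{digits}. This covers finite alphabets. It also covers $\mathbb R$, with the indicators of the dyadic intervals as digits. Process distributions are regarded as measures on the compact space $\Omega:=(\{0,1\}^\N)^\N\supseteq\X^\N$. We write $X_{a..b}$ for $X_a,\dots,X_b$.

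An \emph{$m$-cell}, $m\ge0$, is a subset of $\Omega$ obtained by prescribing the first $m$ digits of the first $m$ symbols. An \emph{$m$-box} in $\Omega^N$ is a product $v=v_1\times\dots\times v_N$ of $m$-cells. Cells are open and closed, and there are finitely many for each $m$.

All procedures are Borel maps. A procedure has \emph{finite precision} if on each input its output is determined by finitely many digits, whose number may depend on the input. Every halting program that reads digits has this property, and so does every procedure over a finite alphabet.

For binary words the empirical distributional distance is
$$\hat d(x,y):=\sum_{m\ge1}\frac1{m(m+1)}\sum_{B\in\{0,1\}^m}|\nu(x,B)-\nu(y,B)|\le2,$$
where $\nu(x,B)$ is the frequency of $B$ among the subwords of $x$ of length $m$, or $0$ if there are none. The distributional distance $d$ has probabilities in place of frequencies.

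A \emph{coupling} of $\mu_1,\dots,\mu_N$ is any joint distribution with these marginals. A \emph{joining} is a stationary coupling; the product of stationary distributions is an example. We use the following fact several times.
\begin{itemize}
\item[(C)] A measure whose marginals are dominated by probability measures $\mu_1,\dots,\mu_N$ is dominated by a coupling of them.
\end{itemize}
To obtain the coupling, add the suitably normalized product of the marginal deficits.

We also need a special case of the duality theorem of \citet{K84}, whose short proof we include.

\begin{prop}\label{prop:dual}
Let $\mu_1,\dots,\mu_N$ be probability measures on $\Omega$, and let $U\subseteq\Omega^N$ be open. There are Borel functions $f_i:\Omega\to[0,1]$ with
$$\I_U(x^1,\dots,x^N)\le\sum_if_i(x^i)\quad\text{and}\quad\sum_i\int f_i\,d\mu_i\le\sup_\pi\pi(U),$$
where $\pi$ ranges over the couplings.
\end{prop}
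\begin{proof}
Let $U_m$ be the union of the $m$-boxes contained in $U$, so that $U_m\uparrow U$. Consider the linear program that maximizes the mass placed on these boxes, with marginals bounded by the $\mu_i$. By (C) its value is at most $\sup_\pi\pi(U)$. Its dual solution, truncated at $1$, is a tuple $f^m$ that satisfies the first inequality for $U_m$, and the second as stated. By weak compactness in $\bigoplus_iL^2(\mu_i)$ and Mazur's lemma, there are convex combinations $g^m$ of $f^m,f^{m+1},\dots$ such that $g_i^m$ converges $\mu_i$-a.e.\ for each $i$. Take $f_i:=\limsup_mg_i^m$.
\end{proof}

\section{Problem Formulation}\label{sec:form}
Throughout, \emph{strong} refers to almost sure convergence and \emph{weak} to convergence in probability.

\begin{defn}[Task]
A task $\T$ is a family of finite nonempty sets $F$ of stationary ergodic distributions, each with a specified partition into groups.
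\end{defn}

In the task of \citet{KR13}, $F$ ranges over all sets of $r$ distributions, and each distribution is a group. Other tasks restrict the class of distributions, leave the number of groups unknown, or group distributions that are merely similar.

A \emph{clustering algorithm} $A$ maps any number $N$ of words of a common length to a partition of $1..N$. If $\{\mu_1,\dots,\mu_N\}=F\in\T$, with repetitions allowed, the \emph{target partition} puts $i$ and $i'$ together when $\mu_i$ and $\mu_{i'}$ lie in the same group of $F$.

\begin{defn}[Consistent clustering]
The algorithm $A$ is strongly (weakly) consistent for $\T$ if, for all such $\mu_1,\dots,\mu_N$ and under every coupling, the indicator that $A(x^1_{1..\ell},\dots,x^N_{1..\ell})$ differs from the target partition tends to $0$ strongly (weakly) as $\ell\to\infty$.
\end{defn}

For change-points we use the matrix model of \citet{KR16}. An \emph{instance} of $\T$ consists of numbers $0=\theta_0<\dots<\theta_K=1$ and of $K$ arbitrarily coupled processes, called \emph{rows}, whose distributions satisfy $\{\rho_1,\dots,\rho_K\}=F\in\T$. The sequence $\x=X_{1..n}$ is obtained by concatenating, for $k=1..K$, the first $\lfloor n\theta_k\rfloor-\lfloor n\theta_{k-1}\rfloor$ symbols of row $k$. Put $\mingap:=\min_k(\theta_k-\theta_{k-1})$.

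An interior point $\theta_k$ is a \emph{break} if $\rho_k\ne\rho_{k+1}$. It is a \emph{change-point} if $\rho_k$ and $\rho_{k+1}$ lie in different groups. Let $\kappa$ be the number of change-points. An instance is \emph{plain} if its rows are independent and every interior $\theta_k$ is a break. Our lower bounds use only plain instances.

A \emph{change-point estimator} maps $(\x,\lambda)$ to a subset of $\{1/n,\dots,(n-1)/n\}$, of size $\hat\kappa$. Its loss is $1$ if $\hat\kappa\ne\kappa$. Otherwise the loss is the largest distance between the estimates and the change-points, matched in increasing order. The estimator is \emph{consistent} on an instance if its loss tends to $0$ for every $\lambda\in(0,\mingap)$, and consistent for $\T$ if this holds on all instances. The value $\lambda=\mingap$ can be accommodated by halving $\lambda$.

\begin{defn}[List-estimator]
A list-estimator $\Upsilon$ maps $(\x,\lambda)$ to integer cuts $0=\psi_0<\dots<\psi_N=n$ that are at least $\lambda n$ apart. It is consistent on an instance if $\min_i|\psi_i/n-\theta|\to0$ for every break $\theta$ and every $\lambda\in(0,\mingap)$.
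\end{defn}

\section{Main Results}\label{sec:main}
The reduction is Algorithm~\ref{alg}. For the finitely many $n$ at which $1\le\ell\le n/G$ fails, its output is arbitrary.

\begin{algorithm}[ht]
\caption{Change-point estimation with an arbitrary clustering algorithm}\label{alg}
\textbf{input:} $\x\in\X^n$, $\lambda$, a list-estimator $\Upsilon$, a clustering algorithm $A$.\\
Set $\ell:=\lceil\log\log n\rceil$ and $G:=\lceil4/\lambda\rceil$.
\begin{enumerate}
\item \textbf{Cut.} Compute $(\psi_0,\dots,\psi_N):=\Upsilon(\x,\lambda)$.
\item \textbf{Choose windows.} Take the leftmost three intervals $[(g-1)/G,g/G]$, $g\in\N$, contained in $[\psi_{i-1}/n,\psi_i/n]$. Call the middle one $J_i$, and put $I_i:=\{t\in\N:t/n\in J_i\}$. For an $m$-cell $c$ with $m\le\ell$, let $I_i(c)$ be the set of $t\in I_i$ such that $X_{t..t+\ell-1}$ has the digits prescribed by $c$.
\item \textbf{Vote.} A box $v$ \emph{elects} a partition $P$ if $|I_i(v_i)|\ge\sqrt n$ for all $i$, and
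$$\gamma\big\{(t_1,\dots,t_N):A(X_{t_1..t_1+\ell-1},\dots,X_{t_N..t_N+\ell-1})=P\big\}>\tfrac12$$
for every distribution $\gamma$ on $\prod_iI_i(v_i)$ with uniform marginals. Scan the $m$-boxes for $m=0..\ell$, in a fixed order for each $m$. Let $\hat P$ be the first partition elected, or the trivial partition if none is.
\end{enumerate}
\textbf{return:} $\{\psi_i/n:\hat P\text{ separates }i\text{ from }i+1\}$.
\end{algorithm}

\begin{thm}[Equivalence]\label{thm:red}
Let $\T$ be any task. The following statements hold with consistency read as strong throughout, and also with consistency read as weak throughout.
\begin{enumerate}
\item[(i)] If $A$ has finite precision and is consistent for $\T$, then Algorithm~\ref{alg} is consistent on every instance of $\T$ on which $\Upsilon$ is consistent.
\item[(ii)] The task $\T$ has a consistent change-point estimator of finite precision if and only if it has a consistent clustering algorithm of finite precision.
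\end{enumerate}
\end{thm}

The idea is as follows. Two windows may come from the same row, so subwords drawn from them need not behave like independent samples. This is the obstacle that also prevents a general ergodic theorem for $U$-statistics \citep{A96}. Within each single window, however, the ergodic theorem applies, and by duality this controls the error of $A$ under all couplings at once. That worst-case error need not be small, because $A$ need not converge uniformly over couplings. Baire's theorem shows that it becomes small once the first few digits are coupled suitably. The scan over boxes searches for such digits.

\begin{cor}[Other distances]
Let $D$ be a pseudo-metric on a class of stationary ergodic distributions. Suppose that $D$ has a finite-precision estimator that is strongly (weakly) consistent under every coupling. Consider the finite sets of distributions that split into $r$ groups, with all distances within groups smaller than all distances between groups. Given $r$ and $\lambda$, the change-points of this task can be counted and located strongly (weakly) consistently.
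\end{cor}

Indeed, the estimated distances have the same separation in the limit, and then farthest-point clustering returns the target partition. On a finite alphabet the corollary applies to the difference of entropy rates, and to the $\bar d$-distance between $B$-processes, which is estimable by \citet{OW90}.

\textbf{Remark 1 (Computational Complexity).}
Fix $\lambda$ and a finite alphabet. Then $N\le1/\lambda$, and $A$ is called on at most $|\X|^{N\ell}=\operatorname{polylog}n$ different inputs. After one pass to count subwords, the vote amounts to polylogarithmically many linear programs of polylogarithmic size.

\medskip
The next result shows that $A$ cannot simply be applied to the pieces. Recall that with $r=2$, CluBChaPo takes the first piece and the piece farthest from it as centres. It assigns each piece to the nearer centre, and counts the cuts between pieces assigned differently.

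\begin{thm}[Direct substitution fails]\label{thm:plug}
Let $\Upsilon$ be weakly consistent on all plain binary instances, and let $\lambda\in(0,1/5]$. There is a pseudo-metric $\tilde d$ on binary words with the following properties.
\begin{enumerate}
\item[(i)] Under every coupling of two stationary ergodic processes, almost surely $\tilde d=\hat d$ on all pairs of sufficiently long prefixes. In particular, $\tilde d$ and farthest-point clustering with $\tilde d$ are strongly consistent.
\item[(ii)] On some plain instance with $r=2$, $\kappa=1$ and $\mingap>\lambda$, CluBChaPo run with $\Upsilon$ and $\tilde d$ satisfies $\limsup_n\Pr(\hat\kappa\ge2)\ge1/4$.
\end{enumerate}
\end{thm}

Finally, no reduction can dispense with either hypothesis on $A$.

\begin{thm}[Lower bounds]\label{thm:lower}
There are tasks $\T_1$ over $\{0,1\}$ and $\T_2$ over the Cantor set $\{0,1\}^\N$ with the following properties. Both consist of singletons and pairs, and each distribution is a group.
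\begin{enumerate}
\item[(i)] Some clustering algorithm for $\T_1$ is strongly consistent under every joining.
\item[(ii)] Some clustering algorithm for $\T_2$, of infinite precision, is strongly consistent under every coupling.
\item[(iii)] Fix either task and $\lambda\in(0,1/2)$. Suppose that an estimator has $\Pr(\hat\kappa=1)\to1$ on every plain instance with two rows and $\mingap>\lambda$. Then on some instance with a single row, where $\kappa=0$,
$$\limsup_{n\to\infty}\Pr(\hat\kappa=1)\ge1-2\lambda.$$
\end{enumerate}
\end{thm}

In $\T_1$ the only possible change is that a periodic signal starts to run backwards.

\textbf{Remark 2 (Known number of groups).}
The impossibility persists when the number of groups is known. Add two new symbols $\alpha,\beta$, with constant processes $\delta_\alpha,\delta_\beta$. Replace each singleton $\{\rho\}$ by the set with groups $\{\rho\},\{\delta_\alpha\},\{\delta_\beta\}$, and each pair $\{\mu,\mu'\}$ by the set with groups $\{\mu\},\{\mu'\},\{\delta_\alpha,\delta_\beta\}$. There are now always three groups. To cluster, run the old algorithm on the samples over the old alphabet, and merge the two new kinds of sample exactly when it finds two clusters. A consistent count for the new task, applied to $(\alpha^n\x\beta^n,\lambda/3)$ and reduced by $2$, would contradict (iii).

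\section{Proof of Theorem~\ref{thm:red}}\label{sec:proof1}
The main step is to analyse the vote on fixed windows.

\begin{lem}\label{lem:vote}
Fix an instance with set of distributions $F$. Fix closed intervals $J_1,\dots,J_N\subset(0,1)$ of positive length that contain no break. Let $\mu_i$ be the distribution of the rows that cover $J_i$. Assume that $\{\mu_1,\dots,\mu_N\}=F$, and let $P$ be the target partition. If $A$ has finite precision and is strongly (weakly) consistent, then in Step~3 we have $\I\{\hat P\ne P\}\to0$ strongly (weakly).
\end{lem}

\begin{proof}
\textbf{1. Averages over a window.}
For $t\in I_i$, let $Z_t\in\X^\N$ be the infinite tail of the row that supplies $X_t$, starting at that symbol. For large $n$ it has distribution $\mu_i$. It begins with $X_{t..t+\ell-1}$, except at no more than $K\ell$ values of $t$, which we call exceptional. For every bounded Borel $f$,
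\begin{equation}\label{eq:avg}
\frac1{|I_i|}\sum_{t\in I_i}f(Z_t)\to\int f\,d\mu_i\quad\text{a.s.}
\end{equation}
To see this, split $I_i$ into at most $K$ stretches, each within one row. The centred sum over a stretch is a difference of two centred ergodic sums of that row, of length at most $n$, and so is $o(n)$.

Hence $|I_i(c)|/|I_i|\to\mu_i(c)$ a.s.\ for every cell $c$. If $\mu_i(c)=0$, then a.s.\ $|I_i(c)|\le K\ell<\sqrt n$ for large $n$. Call a box $v$ \emph{positive} if $\mu_i(v_i)>0$ for all $i$. Almost surely, a positive box eventually meets the size condition of Step~3, and any other box eventually elects nothing.

\textbf{2. A category argument.}
By finite precision, the set of inputs in $(\X^\N)^N$ on whose prefixes of length $\ell$ the output of $A$ differs from $P$ is the trace of an open set $E_\ell\subseteq\Omega^N$. Put $U_\ell:=E_\ell$ in the weak case, and $U_\ell:=\bigcup_{\ell'\ge\ell}E_{\ell'}$ in the strong case. Consistency says that $\pi(U_\ell)\to0$ for every coupling $\pi$ of the $\mu_i$.

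For a positive box $v$, let $\Pi(v)$ be the set of couplings of the conditional distributions $\mu_i(\cdot\mid v_i)$. It is compact and metrizable in the weak topology. By (C), a positive multiple of each $\pi\in\Pi(v)$ is dominated by a coupling of the $\mu_i$. Thus $\pi(U_\ell)\to0$ for these $\pi$ as well.

Fix a positive box $v$ and $\epsilon>0$. The sets
$$C_{\ell_0}:=\{\pi\in\Pi(v):\pi(U_\ell)\le\epsilon\text{ for all }\ell\ge\ell_0\},\qquad\ell_0\in\N,$$
cover $\Pi(v)$, and they are closed because the $U_\ell$ are open. By Baire's theorem some $C_{\ell_0}$ has an interior point $\sigma$. Choose $m$ so large that $v$ is a union of $m$-boxes, and that every $\pi\in\Pi(v)$ which agrees with $\sigma$ on all $m$-boxes lies in $C_{\ell_0}$.

Below, $u$ ranges over the $m$-boxes with $\sigma(u)>0$. These are positive and contained in $v$. For any choice of $\pi_u\in\Pi(u)$, the measure $\sum_u\sigma(u)\pi_u$ belongs to $\Pi(v)$ and agrees with $\sigma$ on all $m$-boxes. Therefore
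$$\sum_u\sigma(u)\sup_{\pi\in\Pi(u)}\pi(U_\ell)\le\epsilon\qquad\text{for all }\ell\ge\ell_0.$$
For $\ell\ge\ell_0$, Proposition~\ref{prop:dual} now gives $f_{u,i}:\Omega\to[0,1]$ such that
\begin{equation}\label{eq:cover}
\I_{E_\ell}(x^1,\dots,x^N)\le\sum_if_{u,i}(x^i),\qquad
\sum_u\sigma(u)\sum_i\int f_{u,i}\,d\mu_i(\cdot\mid u_i)\le\epsilon.
\end{equation}
In the weak case these functions depend on $\ell$. In the strong case we use those of $U_{\ell_0}$ for every $\ell\ge\ell_0$.

\textbf{3. The error in the vote.}
Define the bounded nonnegative random variables
$$\xi_n:=\sum_u\sigma(u)\sum_i\frac1{\mu_i(u_i)|I_i|}\sum_{t\in I_i}(f_{u,i}\I_{u_i})(Z_t).$$
By \eqref{eq:cover}, $\mathbb E\xi_n\le\epsilon$ for large $n$. In the strong case \eqref{eq:avg} also gives $\limsup_n\xi_n\le\epsilon$ a.s.

Let $\err_n(u)$ be the largest probability that $A$ does not return $P$, over the distributions on $\prod_iI_i(u_i)$ with uniform marginals. Integrate the first inequality of \eqref{eq:cover} against such a distribution. The exceptional times contribute $O(\ell/n)$, so part~1 gives
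\begin{equation}\label{eq:err}
\sum_u\sigma(u)\err_n(u)\le\xi_n+o(1)\quad\text{a.s.}
\end{equation}
We claim that almost surely, for all large $n$, the inequality $\xi_n\le1/4$ implies:
\begin{enumerate}
\item[(a)] some $m$-box elects $P$;
\item[(b)] the box $v$ elects no partition other than $P$.
\end{enumerate}
For such $n$ the left side of \eqref{eq:err} is at most $1/3$. Some $u$ then has $\err_n(u)\le1/3$, which proves (a).

For (b), let $\gamma_u$ be uniform on $\prod_iI_i(u_i)$, and put $\gamma:=\sum_u\sigma(u)\gamma_u$. Under $\gamma$ the output is $P$ with probability at least $2/3$. Let $c\subseteq v_i$ be an $m$-cell with $\mu_i(c)>0$. The $i$th marginal of $\gamma$ gives each $t\in I_i(c)$ the mass
$$\frac{\mu_i(c\mid v_i)}{|I_i(c)|}=\frac{1+o(1)}{|I_i(v_i)|},$$
and it vanishes outside these sets. By (C), for large $n$ the measure $0.9\gamma$ is dominated by a distribution on $\prod_iI_i(v_i)$ with uniform marginals. That distribution gives the output $P$ probability at least $0.6$, which proves (b).

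\textbf{4. Conclusion.}
In the strong case take $\epsilon=1/5$. By (a), applied with $v=\Omega^N$, there is a fixed $m$ such that a.s.\ some $m$-box elects $P$ for all large $n$. The scan then stops within a fixed finite set of boxes. By (b) and part~1, each of them elects a wrong partition only finitely often.

In the weak case, Markov's inequality gives $\limsup_n\Pr(\xi_n>1/4)\le4\epsilon$. Statement (b) does not involve $\epsilon$, so each fixed box elects a wrong partition with probability tending to $0$. By (a), with probability at least $1-4\epsilon-o(1)$ the scan stops within a finite set of boxes that does not depend on $n$. Hence $\limsup_n\Pr(\hat P\ne P)\le4\epsilon$ for every $\epsilon>0$.
\end{proof}

Consistent list-estimators exist by \citet{KR12}. Since our instances allow consecutive rows to have the same distribution, we prove the version we need.

\begin{lem}\label{lem:list}
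Some list-estimator of finite precision is strongly consistent on all instances.
\end{lem}
\begin{proof}
For an $m$-cell $c$, let $nH_c(t)$ be the number of subwords of $\x$ of length $m$ that match $c$ and start at or before $t$. For a list of cuts $\psi$, let $H_c^\psi$ interpolate $H_c$ linearly between the cuts. Among the lists with gaps at least $\lambda n$, choose the first that minimizes
$$\sum_{m\le\ell}2^{-m}\max_{m\text{-cells }c}\ \max_t|H_c(t)-H^\psi_c(t)|.$$
By the ergodic theorem, a.s.\ $s\mapsto H_c(\lfloor ns\rfloor)$ converges uniformly to a continuous function with slope $\rho_k(c)$ on $[\theta_{k-1},\theta_k]$. The cuts $\lfloor n\theta_k\rfloor$ are eventually admissible and their cost tends to $0$, so the minimal cost does too. Suppose that a break $\theta_k$ stayed bounded away from the chosen $\psi_i/n$ along a subsequence. Then every limit function would be affine near $\theta_k$. This gives $\rho_k(c)=\rho_{k+1}(c)$ for all cells, a contradiction.
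\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:red}]
(i) Consider the event that each break is at distance less than $1/G$ from some $\psi_i/n$. It holds eventually a.s., or with probability tending to $1$, according to the mode of consistency of $\Upsilon$. We work on this event.

Each $J_i$ is at distance at least $1/G$ from all the normalized cuts, so it contains no break. Two consecutive points among the breaks, $0$ and $1$ are more than $4/G$ apart. The cuts near them are therefore distinct, and some $J_i$ lies between the two points. Thus the windows satisfy the hypotheses of Lemma~\ref{lem:vote}. There are only finitely many possible tuples of windows, so we may apply the lemma to all those that satisfy its hypotheses. It follows that $\hat P$ is the target partition, eventually a.s.\ or with probability tending to $1$.

A break between $J_i$ and $J_{i+1}$ is farther than $1/G$ from every normalized cut except $\psi_i/n$. So there is at most one such break, and $\psi_i/n$ is its nearest cut. The target partition separates $i$ from $i+1$ exactly when this break exists and is a change-point. The output therefore consists of the nearest cut to each change-point, and the loss tends to $0$.

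(ii) One direction follows from (i) and Lemma~\ref{lem:list}. For the other, take $N$ samples of length $\ell$. Fix a list $i_1,\dots,i_K$ that contains all the indices, and in which every two distinct indices are adjacent somewhere. Concatenating the samples in this order gives an instance with $n=K\ell$ and $\theta_k=k/K$. Run the change-point estimator with $\lambda=1/(2K)$. Declare $i_k$ and $i_{k+1}$ separated if some estimate is at distance less than $1/(2K)$ from $k/K$. Return the partition described by these declarations, or the trivial one if there is no such partition. The result is the target partition whenever the loss is below $1/(2K)$.
\end{proof}

\section{Proofs of Theorems~\ref{thm:plug} and~\ref{thm:lower}}\label{sec:proof2}
Write $\bar w$ for the reversal of a word $w$, and $w^\infty$ for its periodic repetition. Let $\mu_w$ be the distribution of $w^\infty$ with a uniformly random phase; it is stationary ergodic. We use three standard facts.
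\begin{itemize}
\item[(F1)] Two periodic sequences with periods $p$ and $p'$ that agree at $p+p'$ consecutive positions agree everywhere \citep{FW65}.
\item[(F2)] Under a stationary measure, the probability of an event is the expected density of the times at which the shifted sequence lies in it. A bound on this density for every sequence in the support is therefore a bound on the probability.
\item[(F3)] Finitely many independent rows with distributions of the form $\mu_w$ have finitely many realizations, each of positive probability. An event whose probability tends to $1$ therefore holds on every realization for large $n$.
\end{itemize}

\textbf{A hierarchy of words.}
Using Bertrand's postulate, fix primes with $q_0=11$ and $2q_j<q_{j+1}<4q_j$. Level $j$ will consist of words $w_{j,a}$ and $\bar w_{j,a}$, $a\in\Z_{q_j}$, of a common length $p_j$. Start with
$$w_{0,a}:=1^{a+2}\,0\,1\,0^{12-a},\qquad a=0..10.$$
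Given level $j$, choose a positive multiple $M_j$ of $32q_j^2$, and put $h_j:=M_jp_j$. The $M_j$ are the free parameters of the construction; level $j$ depends only on $M_0,\dots,M_{j-1}$. A \emph{$j$-run} is a word $w^{M_j}$ with $w$ of level $j$, so it has length $h_j$. Define the palindromes
$$S_a:=\big(w_{j,a}^{M_j}\,\bar w_{j,a}^{M_j}\big)^{q_j},\qquad a\in\Z_{q_j}.$$
Every position within $S_a$ is said to have \emph{index} $a$. For a polynomial $f(z)=bz^3+b'z$ over $\Z_{q_j}$ with $b\ne0$, put
$$W_f:=S_{f(-s)}S_{f(-s+1)}\cdots S_{f(s)},\qquad s:=(q_j-1)/2.$$
Since $f$ is odd, the reversal of $W_f$ is $W_{-f}$. There are $q_j(q_j-1)/2>q_{j+1}$ pairs $\{f,-f\}$. The words $W_f,W_{-f}$ of $q_{j+1}$ fixed pairs form level $j+1$. Thus $p_{j+1}=2q_j^2h_j$.

In a concatenation of words of level $j+1$, the $j$-runs alternate between unbarred and barred words. All but a fraction $1/(2q_j)$ of the junctions between runs lie inside some $S_a$, and so join powers of mutually reversed words.

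Let $\Sigma$ be the set of binary sequences that are, for every $j$, tails of infinite concatenations of words of level $j$. It is a decreasing intersection of nonempty compact sets, each mapped into itself by the shift. Hence it carries a stationary ergodic distribution.

\begin{lem}\label{lem:words}
\begin{enumerate}
\item[(i)] If $f\ne f'$, then in any alignment of $W_f^\infty$ and $W_{f'}^\infty$ the indices agree on at most a fraction $3/q_j$ of each period.
\item[(ii)] No two of the $2q_j$ words of level $j$ are cyclic shifts of each other.
\end{enumerate}
\end{lem}
\begin{proof}
(i) For some $c$, each palindrome $S_{f(z)}$ overlaps $S_{f'(z+c)}$ and $S_{f'(z+c+1)}$, in proportions that do not depend on $z$. For every $c\in\Z_{q_j}$ the polynomial $f(z)-f'(z+c)$ is nonzero: for $c=0$ by assumption, and for $c\ne0$ because it has a quadratic term. So it has at most three roots.

(ii) At level $0$ the number of ones determines $a$. The longest cyclic string of ones is followed by exactly one zero in $w_{0,a}$, and by at least two in $\bar w_{0,a}$.

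Assume the claim at level $j$, and suppose that $W_f^\infty$ and $W_{f'}^\infty$ coincide in some alignment. Each $j$-run of the first overlaps a $j$-run of the second in at least $h_j/2\ge p_j$ positions. By induction the two runs are powers of the same word. So the indices agree on at least half of the positions, and (i) forces $f=f'$.
\end{proof}

If $x_{1..p_j}$ is a cyclic shift of a word of level $j$, denote that word by $\Lambda_j(x)$. It is unique by Lemma~\ref{lem:words}. Otherwise $\Lambda_j(x)$ is undefined.

\begin{lem}\label{lem:join}
Under any stationary distribution $\pi$ on $\Sigma\times\Sigma$, almost surely there are only finitely many $j$ for which $\Lambda_j(x)$ and $\Lambda_j(y)$ are defined and are reversals of each other.
\end{lem}
\begin{proof}
Let $Q_j$ be the event that these two words are defined and equal. Let $R_j\supseteq Q_j$ be the event that they are defined and either equal or mutually reversed. We bound $\pi(R_j\setminus Q_{j+1})$ using (F2).

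Fix $x,y\in\Sigma$. Parse both into words of level $j+2$, and hence into $(j+1)$-runs and $j$-runs. Discard the last $p_j$ positions of every $j$-run of either sequence; these have density at most $2/M_j$. At any other position, $R_j$ holds for the shifted pair exactly when the two indices agree.

The ends of the $(j+1)$-runs of both sequences cut time into intervals, at most two per $h_{j+1}$ positions. Discard also the last $p_{j+1}$ positions of each interval; these have density at most $2/M_{j+1}$. If the two runs covering an interval are powers of the same word, then $Q_{j+1}$ holds at its remaining positions. Otherwise, cover the remaining positions by disjoint full periods inside the interval, and apply Lemma~\ref{lem:words}(i). Altogether,
$$\pi(R_j\setminus Q_{j+1})\le\frac3{q_j}+\frac2{M_j}+\frac2{M_{j+1}}\le\frac4{q_j}.$$
By the Borel--Cantelli lemma, almost surely $R_j$ implies $Q_{j+1}$ for all large $j$. If $R_j$ occurs for one such $j$, then $Q_i$ occurs for all $i>j$, by induction. Since no word of any level is a palindrome, the claim follows.
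\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:plug}]
Put $L:=\lfloor3/\lambda\rfloor$, so that $L\ge15$ and $2.8<\lambda L\le3$. Set
$$g_j:=h_j/4,\qquad n_j:=Lg_j,\qquad e_j:=h_j/q_j^2.$$
These are integers, and $2\lambda n_j>1.4h_j>h_j+2e_j$.

\textbf{1. Choosing $M_j$.}
Let $w,w',w''$ be words of level $j$ with $w\ne w'\ne w''$, and let $\phi\in(3,4)$. Consider the plain instance with rows $\mu_w,\mu_{w'},\mu_{w''},\mu_0$, where $\mu_0$ is the all-zero process, and with breaks $\phi/L$, $(\phi+4)/L$ and $11/L$. It has $\mingap>3/L\ge\lambda$. At length $n_j$ its breaks are at
$$t:=\lfloor\phi g_j\rfloor,\qquad t+h_j,\qquad11g_j.$$
The ratio $e_j/n_j$ does not depend on $M_j$. So by (F3), for each $\phi$ the following holds once $M_j$ is large: for all $w,w',w''$ and all phases, $\Upsilon$ places a cut within $e_j$ of each of these three points.

By Fatou's lemma we can fix $M_j$ so that this holds for a set of $\phi$ of measure at least $1-1/q_j$. Call $t$ \emph{good} if it comes from such a $\phi$ and $3g_j+4e_j<t<4g_j-4e_j$. As $j\to\infty$, there are $(1/4-o(1))h_j$ good values.

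\textbf{2. The distance.}
Say that a word $y$ is \emph{flagged} if it is a prefix of a point of $\Sigma$ and, for some $j$,
\begin{itemize}
\item its length differs from $h_j$ by at most $2e_j$, and
\item $y_{e_j+1..h_j-2e_j}$ is a subword of $w^\infty$ for some $w$ of level $j$.
\end{itemize}
Let $\chi$ be the indicator of being flagged, and put
$$\tilde d(x,y):=\hat d(x,y)+3|\chi(x)-\chi(y)|.$$
For (i) it suffices to show that, under any stationary ergodic $\tau$, almost surely only finitely many prefixes are flagged.

Let $B_j$ be the set of sequences that satisfy the second condition above. A sequence with infinitely many flagged prefixes lies in the closed set $\Sigma$ and in infinitely many $B_j$. By ergodicity $\tau(\Sigma)\in\{0,1\}$, so we may assume that $\tau(\Sigma)=1$.

Consider a stretch of length $h_j-3e_j$ with at least $p_j$ positions on each side of a junction of $j$-runs. By Lemma~\ref{lem:words}(ii) it is not a subword of any $w^\infty$ of level $j$. Each junction excludes in this way more than $h_j-3e_j-2p_j$ starting positions, and different junctions exclude different positions. By (F2),
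$$\tau(B_j)\le3/q_j^2+2/M_j.$$
This is summable, which proves (i).

\textbf{3. The miscount.}
Take two independent rows with a break at $11/L$. The first has an ergodic distribution on $\Sigma$, and the second is all zeros. Then $r=2$, $\kappa=1$ and $\mingap\ge4/L>\lambda$.

Let $n=n_j$, and suppose that the first row begins with the last $t$ symbols of a $j$-run, where $t$ is good. Its first $11g_j$ symbols consist of these $t$ symbols, a full run, and $7g_j-t<h_j$ symbols of the next run. So $\x$ is one of the words of part~1.

The cut $0$ and the three cuts guaranteed there have gaps at most $h_j+2e_j<2\lambda n$. Hence there is no further cut between them. The second piece matches the full run up to $e_j$ at each end, so it is flagged. The first and third pieces have lengths strictly between $3h_j/4$ and $h_j-2e_j$. Since $h_{i+1}\ge100h_i$ and $e_i\le h_i/121$ for all $i$, no flagged word has such a length.

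Pieces with the same value of $\chi$ are at distance at most $2$, and the others are at distance at least $3$. The two clusters are therefore the flagged and the unflagged pieces. Both cuts around the second piece are kept, so $\hat\kappa\ge2$.

As a point of $\Sigma$ is shifted, $t$ cycles through $1..h_j$. By (F2), $\Pr(\hat\kappa\ge2)\ge1/4-o(1)$ along $n_j$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
\textbf{1. The task $\T_1$.}
Its singletons are the ergodic distributions carried by $\Sigma$, for all choices of $(M_j)$. Its pairs are $\{\mu_w,\mu_{\bar w}\}$, for all binary words $w$ that are not cyclic shifts of $\bar w$.

Call two samples of length $\ell$ \emph{opposed} if they are prefixes of $u^\infty$ and $v^\infty$, where $|u|=|v|\le\sqrt\ell$ and $v$ is a cyclic shift of $\bar u$ but not of $u$. If no two samples are opposed, return one cluster. Otherwise take the first sample that is opposed to another, and split the samples into those opposed to it and the rest.

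Suppose that the distributions form a pair. By (F1), for large $\ell$ two samples are opposed exactly when their distributions differ. The output is then correct.

Suppose that they form a singleton, and that the prefixes of $x,y\in\Sigma$ are opposed at a length $\ell\ge4p_0$. Choose $j$ with $4p_j\le\ell<4p_{j+1}$. Since $4p_{j+1}=8q_j^2h_j\le h_j^2/4$, we have
$$|u|+p_j\le\sqrt\ell+p_j\le\min\{\ell/2,h_j\}.$$
The prefix $x_{1..\ell}$ either meets at most two $j$-runs or contains a whole one. So it overlaps some run $w^{M_j}$ in at least $\min\{\ell/2,h_j\}$ positions. By (F1), $u^\infty$ is a shift of $w^\infty$, and thus $\Lambda_j(x)=w$. Then $v^\infty$ is a shift of $\bar w^\infty$, and $\Lambda_j(y)=\bar w$.

By Lemma~\ref{lem:join}, under any joining this happens a.s.\ for only finitely many $j$, hence for only finitely many $\ell$. Applying this to each pair of samples proves (i).

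\textbf{2. The lower bound for $\T_1$.}
Given level $j$, let $\theta\in(\lambda,1-\lambda)$. For $w$ of level $j$, consider the words made of $t:=\lfloor n\theta\rfloor$ consecutive symbols of $w^\infty$, followed by $n-t$ consecutive symbols of $\bar w^\infty$. By the hypothesis and (F3), for large $n$ the estimator returns $\hat\kappa=1$ on all of them.

Choose $M_j$ so that at $n=h_j$ this holds for a set of $\theta$ of measure at least $1-2\lambda-1/q_j$. It then holds for at least $(1-2\lambda-1/q_j)h_j$ values of $t\in0..h_j-1$.

Let $\rho$ be an ergodic distribution on the resulting $\Sigma$. Slide a window of length $h_j$ along a point of $\Sigma$. For each junction of $j$-runs and each $t\in0..h_j-1$, one window has exactly $t$ symbols before the junction, and all these windows are distinct. A fraction at least $1-1/(2q_j)$ of the junctions join powers of mutually reversed words. By (F2), for large $j$,
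$$\rho\big(\hat\kappa(X_{1..h_j},\lambda)=1\big)\ge\Big(1-\frac1{2q_j}\Big)\Big(1-2\lambda-\frac1{q_j}\Big).$$
This proves (iii) for $\T_1$.

\textbf{3. The task $\T_2$.}
Its singletons are the ergodic distributions under which every digit almost surely takes both values over time. Its pairs are the pairs of ergodic distributions with the following property for some $j$: under each, all digits from $j$ on are deterministic constants, and the two sets of constants differ at digit $j$ only.

Say that two samples are \emph{separated at $j$} if $j$ is the last digit at which their first symbols differ, and digit $j$ is constant along each sample. This is a Borel condition. If no two samples are separated, return one cluster. Otherwise take the largest $j$ at which two samples are separated, and split the samples by digit $j$ of their first symbols.

For a pair in $\T_2$, samples with different distributions are separated at its digit $j$. Samples with the same distribution can be separated only at a smaller digit. So the output is correct. For a singleton, the only digit at which two samples can be separated is determined by their first symbols, and almost surely that digit eventually changes. Neither argument depends on the coupling, which proves (ii).

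\textbf{4. The lower bound for $\T_2$.}
We choose new integers $h_0=1,h_1,h_2,\dots$, with $h_j$ a multiple of $2jh_{j-1}$. Let $\omega$ be Haar distributed on the odometer $\varprojlim\Z/2h_j\Z$. For $j\ge1$, let digit $j$ of $X_t$ be $0$ or $1$ according as $(\omega+t)\bmod2h_j$ is below $h_j$ or not. Adding $1$ is ergodic on the odometer, so this defines a singleton $\{\rho\}$ of $\T_2$.

Given $h_0,\dots,h_{j-1}$, let $b\in\{0,1\}$ and $z\in\{0,1\}^\N$. Let $\mu_{b,z}$ be the periodic process whose digits below $j$ behave as under $\rho$, whose digit $j$ is $b$, and whose higher digits are $z$. Then $\{\mu_{0,z},\mu_{1,z}\}\in\T_2$.

Fix $z$ and $\theta\in(\lambda,1-\lambda)$, and consider the two plain instances with these rows, in either order, and with break $\theta$. By (F3), for large $n$ the estimator returns $\hat\kappa=1$ on all their realizations. Give $(\theta,z)$ the product of Lebesgue measure and the fair-coin measure. Choose $h_j$ so that at $n=h_j$ this holds on a set of measure at least $1-2\lambda-1/j$.

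Under $\rho$, the number $t$ of symbols before the first flip of digit $j$ is uniform on $1..h_j$. For $i>j$, digit $i$ of $X_1$ is a fair bit given $(\omega+1)\bmod h_i$, and this residue determines $t$ and all the lower digits. So the digits $z$ of $X_1$ above $j$ are fair independent bits, independent of $t$.

With probability at least $1-h_j/h_{j+1}$, none of these higher digits changes during $1..h_j$. In that case, if $t<h_j$, the word $X_{1..h_j}$ is a realization of one of the two instances above, for every $\theta$ with $\lfloor h_j\theta\rfloor=t$. Hence
$$\rho\big(\hat\kappa(X_{1..h_j},\lambda)=1\big)\ge1-2\lambda-\frac1j-\frac1{h_j}-\frac{h_j}{h_{j+1}},$$
and the right side tends to $1-2\lambda$.
\end{proof}

\section{Discussion}\label{sec:disc}
The link found by \citet{KR13} does not depend on the distributional distance, or on knowing the number of clusters. For finite-precision procedures, counting and locating change-points is solvable exactly when clustering under arbitrary dependence is. The original way of combining the two steps does not extend this far, and consistency for jointly stationary samples is not a sufficient guarantee. The reason for the latter is visible in $\T_1$. Two parts of one sample path can look mutually reversed at infinitely many scales, while two jointly stationary paths almost surely cannot.

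The tasks of Theorem~\ref{thm:lower} admit only certain pairs of distributions. We do not know whether consistency for independent samples suffices when a task consists of all finite subsets of a class. In Theorem~\ref{thm:plug} the distance estimate depends on the list-estimator, and we do not know whether a single estimate defeats them all. Finally, our results concern consistency only; they do not address the conjecture of \citet{KR13} on rates under independence or mixing.

\end{document}
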